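# Adaptive sampling without known leverage scores: the sample complexity of completing an arbitrary third-order tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tensor of low tubal-rank can be completed from few entries if they are sampled according to its leverage scores. In applications these scores are unknown and the tensor is not exactly of low rank. We determine, up to logarithmic factors, what can be achieved with no assumption on the tensor. For every $n\times n\times n$ tensor, $\widetilde O(rn^2)$ adaptively chosen entries give an estimate whose squared error, outside $n^2/r$ entries, is within a factor $1+\varepsilon$ of that of the rank-$r$ truncated tensor singular value decomposition. More generally, we find the optimal trade-off between sampled and exceptional entries for all tensor sizes. It is governed by the uncertainty principle of the transform that defines the tensor product. Among transforms with uniformly small entries, the Fourier transform is the worst and a random orthogonal transform is the best. We also prove that neither two-phase sampling with a uniform first phase nor adaptive sampling of whole tubes can approach this trade-off.

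**Keywords:** Tensor completion; Adaptive sampling; Tensor singular value decomposition; Uncertainty principle

## 1. Introduction

Tensor completion asks for the entries of a multiway array when only some of them can be observed. Under the tensor singular value decomposition (t-SVD) [1], Zhang and Aeron [2] proved that incoherent tensors of low tubal-rank can be recovered from uniform samples. Building on the matrix result of [3], Chen, Jiang, Hu, Yu and Ng [4] removed incoherence. They showed that $O(rn^2\log^2 n)$ entries recover any $n\times n\times n$ tensor of tubal-rank $r$, provided that the entries are drawn according to its leverage scores.

That theorem needs exact low rank, and it needs the scores. For real data, [4] estimates the scores from a uniform first phase and then samples a second time. This works well on images and traffic data, but it has no guarantee for coherent or approximately low-rank tensors.

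For matrices, the optimal number of samples with known scores was recently determined by Hariri [5]. When the scores are unknown, the guarantees of [6] depend on the condition number, and those of [7,8] assume incoherence on one side. Relative-error approximation from few entries is possible for positive semidefinite matrices [9,10]. It is impossible in general, because a single large entry can be missed, so some entries must be given up. The closest result in this spirit is due to Kelner et al. [11], who complete 99% of the rows and columns of any nearly low-rank matrix from uniform samples.

Tensors present an additional obstacle. The rank is measured in the Fourier domain, where one entry costs a whole tube of observations, and different frequencies may need different rows and columns. The adaptive method of [12] and the cross approximations of [13] read whole tubes or slices. The bounds in [13] require a given row basis and, if the selected slices are common to all frequencies, an alignment between frequencies. We show that no method reading whole tubes can succeed on all tensors with a comparable budget.

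In this work we ask how many entries must be read, and how many must be given up, when nothing is known about the tensor. Our contributions are as follows.

- We give an adaptive algorithm that competes with the truncated t-SVD of **any** tensor on all but $s$ entries (Theorem 1 and Corollary 1). It needs no leverage scores, incoherence, condition number bound or noise model.
- We determine the sample complexity of this task up to logarithmic factors (Theorem 2). For $n\times n\times n_3$ tensors it is
$$
rnn_3+n^2n_3\min\Big\{\frac{rn_3}{s},\ \sqrt{\frac rs}\Big\}.
$$
The square-root regime has no matrix counterpart. It comes from the Fourier uncertainty principle, and it changes when the transform is changed.
- We prove polynomial separations from two-phase sampling and from tube sampling (Theorem 3).

For $n\times n\times n$ tensors with $r\le n^{0.99}$ and a budget of $\widetilde O(rn^2)$, these results read as follows, up to logarithmic factors.

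| Sampling scheme | Transform | Entries given up in the worst case |
|---|---|---|
| Whole tubes or slices, chosen adaptively | Fourier | $n^3$ |
| Uniform first phase, any second phase | Fourier | $n^3$ |
| Algorithm 2 | Fourier | $n^2/r$ (optimal) |
| Algorithm 2 | Random orthogonal | $n$ (optimal) |

Several ingredients come from earlier work. Sampling columns by their residuals is due to [14,15], and capped residuals were used for clustering in [16]. Exchangeability arguments for column selection appear in [17,18]. We also use leverage score regression [19], the golfing scheme [20,21], the iterative refinement of sparse Fourier algorithms [22], and the Donoho–Stark uncertainty principle [23]. The main new steps are Proposition 1, which learns from many slices at the price of a few, and Proposition 2, which converts an uncertainty principle into a saving of samples.

Sect. 2 fixes notation. Sect. 3 states the results and proves the upper bounds, and Sect. 4 proves the lower bounds. Sect. 5 discusses limitations. The technical lemmas are proved in the Appendix.

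## 2. Notations and preliminaries

Let $\mathcal A\in\mathbb C^{n_1\times n_2\times n_3}$, $N=n_1n_2n_3\ge2$ and $n=\max\{n_1,n_2\}$. The lateral slices $a_j=\mathcal A(:,j,:)$ belong to $\mathbb H=\mathbb C^{n_1\times n_3}$. For vectors and slices, $\|\cdot\|$ is the Euclidean norm. For operators and submatrices of the transform, it is the spectral norm. We write $x_+=\max\{x,0\}$, and $c,C$ denote positive absolute constants.

Fix a unitary matrix $\Phi\in\mathbb C^{n_3\times n_3}$, and put $\kappa=n_3\max_{k,t}|\Phi_{kt}|^2\ge1$. The discrete Fourier transform (DFT) has $\kappa=1$ and gives the usual t-SVD. The cosine transform has $\kappa\le2$. The notation $\widetilde O$ hides factors polynomial in $\log N$, $\kappa$ and $1/\varepsilon$.

**Definition 1** *(Components and ranks, cf. [24]).* The component of $a\in\mathbb H$ at frequency $k$ is $a^{(k)}=\sum_t\Phi_{kt}\,a(:,t)\in\mathbb C^{n_1}$. Thus $\|a\|^2=\sum_k\|a^{(k)}\|^2$. The *tubal-rank* and the *total rank* of $\mathcal A$ are, respectively, the maximum and the sum over $k$ of $\operatorname{rank}[a_1^{(k)},\dots,a_{n_2}^{(k)}]$.

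Let $\mathrm{opt}_R$ be the minimum of $\|\mathcal A-\mathcal M\|_F^2$ over tensors $\mathcal M$ of total rank at most $R$. Let $\mathcal A_r$ be the truncated t-SVD, which is the best approximation of tubal-rank at most $r$. Then $\mathrm{opt}_{rn_3}\le\|\mathcal A-\mathcal A_r\|_F^2$.

**Definition 2** *(t-subspaces and leverage scores).* A *t-subspace* is a set $\mathsf U=\{a\in\mathbb H:a^{(k)}\in U_k\text{ for all }k\}$, where each $U_k$ is a subspace of $\mathbb C^{n_1}$. Its dimension is $\sum_k\dim U_k$, and its orthogonal projection $P_{\mathsf U}$ acts on each component separately. Its leverage score at the position $\omega=(i,t)$ is $\ell_\omega(\mathsf U)=\|P_{\mathsf U}\mathbf 1_\omega\|^2$, where $\mathbf 1_\omega$ is the standard basis vector.

The scores sum to $\dim\mathsf U$. For the DFT they are the tensor leverage scores of [4], up to normalization. We only ever compute the scores of subspaces that we have constructed.

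**Definition 3** *(Capped error).* For $\tau>0$, let
$$
L_\tau(\mathcal X)=\sum_{i,j,t}\min\{|\mathcal A_{ijt}-\mathcal X_{ijt}|^2,\tau^2\}.
$$
At most $L_\tau(\mathcal X)/\tau^2$ entries have error $\tau$ or more. The squared errors of the other entries sum to at most $L_\tau(\mathcal X)$.

**Definition 4** *(Concentration).* Let
$$
\chi_\Phi(f,\sigma)=\max\{\|\Phi_{F,S}\|^2:\ |F|<f,\ |S|\le\sigma\}.
$$
This is the largest fraction of its energy that a tube with fewer than $f$ frequencies can place on $\sigma$ entries. We have $\chi_\Phi(1,\infty)=0$. Bounding the spectral norm by the Frobenius norm gives the uncertainty principle [23]
$$
\chi_\Phi(f,\sigma)\le\kappa f\sigma/n_3. \tag{1}
$$

## 3. Main results

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Let $1\le R\le N$, $0<\varepsilon\le1$, $\tau>0$ and $s\ge1$. Suppose that $f\in\{1,\dots,n_3\}$ and $\sigma\in\{1,\dots,n_3,\infty\}$ satisfy $\chi_\Phi(f,\sigma)\le c_0\varepsilon/\log N$. For every tensor $\mathcal A$, Algorithm 2 reads*
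$$
\widetilde O\Big(nR+\frac N\sigma+\frac{RN}{fs}\Big)
$$
*entries and returns a tensor $\mathcal X$ of total rank $\widetilde O(R)$. With probability at least $1-N^{-10}$,*
$$
L_\tau(\mathcal X)\le\max\{(1+\varepsilon)\,\mathrm{opt}_R,\ s\tau^2\}. \tag{2}
$$

To state the consequences for tubal-rank $r$, put
$$
\begin{aligned}
Q_+(r,s)&=rnn_3+N\min\Big\{\frac{rn_3}s,\ \sqrt{\frac rs}\Big\},\\
Q_-(r,s)&=rnn_3+N\min\Big\{\frac{rn_3}s,\ \frac1{n_3}+\frac rs\Big\}.
\end{aligned}
$$

**Corollary 1.** *For every tensor $\mathcal A$, the following hold with probability at least $1-N^{-10}$ in (a) and at least $0.99$ in (b).*

*(a) The bound (2) with $R=rn_3$ is achieved from $\widetilde O(Q_+(r,s))$ entries.*

*(b) Let $s\ge16$, and let numbers $0<\eta\le B$ with $\|\mathcal A\|_F\le B$ be given. Without a choice of $\tau$, one obtains $\mathcal X$ such that, for some set $S$ of at most $s$ entries,*
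$$
\sum_{(i,j,t)\notin S}|\mathcal A_{ijt}-\mathcal X_{ijt}|^2\le\max\{(1+\varepsilon)\|\mathcal A-\mathcal A_r\|_F^2,\ \eta^2\}.
$$
*The cost is that of (a) times a polynomial in $\log\log(16B/\eta)$.*

Let $Q_\Phi(r,s)$ be the least number of entries with which some randomized adaptive algorithm achieves, on every tensor and with probability at least $2/3$,
$$
L_\tau(\mathcal X)\le\max\{2\|\mathcal A-\mathcal A_r\|_F^2,\ s\tau^2\}. \tag{3}
$$
By scaling, this number does not depend on $\tau$.

**Theorem 2.** *Let $1\le r\le\min\{n_1,n_2\}$ and $r\le s\le cN/\kappa$. Every $\Phi$ satisfies*
$$
c\kappa^{-1}Q_-(r,s)\le Q_\Phi(r,s)\le\widetilde O(Q_+(r,s)).
$$
*Both ends are attained:*

*(a) For the DFT of any length, $Q_\Phi(r,s)\ge c\,Q_+(r,s)$, even for real tensors.*

*(b) A Haar-distributed orthogonal $\Phi$ satisfies $\kappa=O(\log 2n_3)$ and $Q_\Phi(r,s)=\widetilde O(Q_-(r,s))$ with probability at least $1-n_3^{-10}$.*

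**Theorem 3.** *Consider real $n\times n\times n$ tensors under the DFT. Let $\tau>0$, $K\ge1$ and $K^2r\le cn$.*

*(a) Suppose an algorithm adaptively reads at most $Krn$ whole tubes. Then on some tensor of tubal-rank at most $r$, with probability at least $1/2$, it errs by at least $\tau$ on $cn^3/K$ entries.*

*(b) Suppose an algorithm reads a uniformly random set of at most $Krn^2$ entries, and then a second set of at most $Krn^2$ entries that depends arbitrarily on the first observations. Then on some tensor of tubal-rank at most $2r$, with probability at least $1/2$, it errs by at least $\tau$ on $cn^3/K^2$ entries.*

**Remark 1.** The cost in Theorem 1 is independent of $\tau$ and of the magnitude of $\mathcal A$. If $\mathcal A$ has tubal-rank $r$, all but $s$ entries are therefore recovered to any prescribed precision. If its entries are integers, rounding recovers them exactly.

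**Remark 2.** For bounded data such as images, no entry has to be excluded. If the entries lie in $[0,1]$, take $\tau=1$ and project the entries of $\mathcal X$ onto $[0,1]$. Then the full squared error is at most $\max\{(1+\varepsilon)\|\mathcal A-\mathcal A_r\|_F^2,\ s\}$.

**Remark 3.** The algorithm uses polynomially many arithmetic operations and second-order cone programs. For a real tensor under the DFT, taking the real part of $\mathcal X$ increases no error and at most doubles the total rank.

### 3.1. Learning a t-subspace from partially read slices

Fix a best approximation of total rank at most $R$, and let $V_k$ be its column space at frequency $k$. Write $\mathrm{opt}=\mathrm{opt}_R$. For a t-subspace $\mathsf U$, define
$$
e_{jk}=\operatorname{dist}(a_j^{(k)},V_k),\quad e_j^2=\sum_ke_{jk}^2,\qquad
d_{jk}(\mathsf U)=\operatorname{dist}(a_j^{(k)},U_k),\quad d_j(\mathsf U)^2=\sum_kd_{jk}(\mathsf U)^2 .
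$$
Then $\sum_k\dim V_k\le R$ and $\sum_je_j^2=\mathrm{opt}$.

We need five lemmas, which are proved in Appendix B. In the first, a term with zero denominator is read as zero.

**Lemma 1.** *Let $\xi_0,\dots,\xi_J$ be independent and identically distributed vectors, and let $V$ be a subspace. Then*
$$
\mathbb E\Big(1-\frac{\operatorname{dist}(\xi_0,V)}{\operatorname{dist}(\xi_0,\operatorname{span}\{\xi_1,\dots,\xi_J\})}\Big)_+\le\frac{\dim V}{J+1}.
$$

The other four lemmas describe routines that read entries of an arbitrary slice $a\in\mathbb H$. Each fails with probability at most $\delta=(\varepsilon/N)^C$, and $0<\alpha\le1$ is an accuracy parameter.

**Lemma 2** *(Regression).* *Given $\mathsf U$, one can find $x\in\mathsf U$ with $\|a-x\|^2\le(1+\alpha)\operatorname{dist}(a,\mathsf U)^2$ from $\widetilde O(\alpha^{-1}\dim\mathsf U)$ entries.*

**Lemma 3** *(Sparse recovery modulo a t-subspace).* *Let $\mathsf U$ and an integer $m\ge1$ be given. Put $\rho=P_{\mathsf U^\perp}a$, and let $t_m$ be the norm of $\rho$ after its $m$ largest components are deleted. From $\widetilde O(\dim\mathsf U+n_1m)$ entries one can find $y$ with*
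$$
\max_k\|y^{(k)}-\rho^{(k)}\|\le t_m/\sqrt m .
$$

**Lemma 4** *(Norm test).* *Given $x$ and an integer $1\le\sigma\le n_3$, put $z=a-x$, and let $S$ index the $\sigma$ entries of $z$ of largest modulus. From $\widetilde O(n_1n_3/\sigma)$ entries one can find a number $u$ with $\|z_{S^c}\|^2/32\le u\le\|z\|^2/2$.*

**Lemma 5** *(Selection).* *Given two estimates of $a$, one can use $\widetilde O(\alpha^{-2})$ entries to select one whose capped error is at most $1+\alpha$ times the smaller of the two.*

We analyze an idealized run, in which every faulty output of these routines is replaced by a valid one. There are polynomially many calls in $N/\varepsilon$. Hence the real and idealized runs agree with probability at least $1-N^{-11}$.

Now let $c_1,\dots,c_{n_2}\ge0$ be arbitrary numbers, called *caps*, with sum $\bar c$. Suppose that we can draw $j$ with probability $c_j/\bar c$. The caps themselves need not be known. Algorithm 1 draws twice as many slices at each level, and extracts half as many components from each. If $\bar c=0$, it is understood to return $\{0\}$.

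> **Algorithm 1.** $\mathrm{Learn}((c_j),f,\alpha)$, where $f\le n_3$ is a power of two.
>
> Let $m_0$ be the least power of two with $m_0\ge n_3$. Put $\gamma=\alpha/(1+\log_2m_0)$ and $\mathsf U=\{0\}$. For $m=m_0,m_0/2,\dots,f$:
>
> **Step 1.** Draw $J_m=\lfloor4R/(\gamma m)\rfloor$ independent indices $j$.
>
> **Step 2.** For each distinct index drawn, apply Lemma 3 to $a_j$ and $\mathsf U$ with sparsity $m'=\lceil256m/\gamma^2\rceil$. Call the result $y_j$.
>
> **Step 3.** Add the $8m$ largest components $y_j^{(k)}$ of each $y_j$ (all of them if $8m\ge n_3$) to the corresponding spaces $U_k$.
>
> **Output:** $\mathsf U$.

We measure progress by $\Psi_m(\mathsf U)=\sum_j\psi_{j,m}(\mathsf U)$, where
$$
\psi_{j,m}(\mathsf U)=\min\Big\{(c_j-e_j^2)_+,\ \sum_k\big(\min\{d_{jk}(\mathsf U)^2,c_j/m\}-e_{jk}^2\big)_+\Big\}.
$$
Call $j$ *open at level $m$* if the sum over $k$ is less than $c_j-e_j^2$, and *closed* otherwise. An open index satisfies
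$$
\sum_k\min\{d_{jk}(\mathsf U)^2,c_j/m\}<c_j. \tag{4}
$$
For an open $j$, call $k$ *heavy* if $d_{jk}(\mathsf U)^2>c_j/m$. By (4), fewer than $m$ frequencies are heavy, and the others contribute less than $c_j$ to $d_j(\mathsf U)^2$. At level $1$ an open index has no heavy frequency. Therefore
$$
\sum_j\big(\min\{c_j,d_j(\mathsf U)^2\}-e_j^2\big)_+\le\Psi_1(\mathsf U). \tag{5}
$$

**Proposition 1.** *The output of Algorithm 1 has dimension $\widetilde O(R/\alpha)$ and satisfies $\mathbb E\,\Psi_f(\mathsf U)\le\alpha\bar c$. The algorithm uses $\widetilde O(R/(\alpha f))$ draws and reads $\widetilde O(nR/\alpha^3)$ entries.*

**Proof.** Each level adds at most $8mJ_m\le32R/\gamma$ dimensions. At most $\min\{n_2,J_m\}$ distinct indices are drawn, so the level reads $\widetilde O(n_2\dim\mathsf U+n_1m'J_m)$ entries. Also $\sum_mJ_m\le8R/(\gamma f)$. This proves the three counts.

Suppose that a level $m<m_0$ turns $\mathsf U$ into $\mathsf U'$. We show that, given $\mathsf U$,
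$$
\mathbb E\,\Psi_m(\mathsf U')\le\Psi_{2m}(\mathsf U)+\gamma\bar c. \tag{6}
$$
In this argument, "open" and "heavy" refer to $\mathsf U$ at level $2m$. The term of a closed index already has its largest possible value. If $j$ is open and $k$ is not heavy, then
$$
\min\{d_{jk}(\mathsf U')^2,c_j/m\}\le d_{jk}(\mathsf U)^2=\min\{d_{jk}(\mathsf U)^2,c_j/(2m)\}.
$$
So only the heavy pairs $(j,k)$ can increase the potential.

We may imagine that $y_j$ is generated for every $j$ before the draws, and condition on these vectors. Let $j$ be open, and put $\theta=\sqrt{c_j/(2m)}$. By (4) and Lemma 3, each component of $y_j$ has error at most
$$
\eta_j:=\sqrt{c_j/m'}\le\theta/4 .
$$
A heavy $k$ thus has $\|y_j^{(k)}\|>3\theta/4$. Conversely, $\|y_j^{(k)}\|>3\theta/4$ implies $d_{jk}(\mathsf U)>\theta/2$, which by (4) holds for fewer than $8m$ frequencies. Hence, if $j$ is drawn, Step 3 keeps all its heavy components.

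Fix $k$. Put $\xi_j=y_j^{(k)}$ if $(j,k)$ is heavy, and $\xi_j=0$ otherwise. Let $Z$ be the span of the $\xi_j$ over the drawn indices, and let $V'=P_{U_k^\perp}V_k$. Since $U_k'\supseteq U_k+Z$, every heavy pair satisfies
$$
d_{jk}(\mathsf U')\le\operatorname{dist}(\xi_j,Z)+\eta_j,\qquad \operatorname{dist}(\xi_j,V')\le e_{jk}+\eta_j .
$$
Put $b_j=\sqrt{c_j/m}$ and $\lambda_{jk}=(1-\operatorname{dist}(\xi_j,V')/\operatorname{dist}(\xi_j,Z))_+$. The elementary inequality $\min\{D,b\}-E\le b(1-E/D)_+$ gives
$$
\min\{d_{jk}(\mathsf U'),b_j\}-e_{jk}\le b_j\lambda_{jk}+2\eta_j .
$$
Consequently,
$$
\big(\min\{d_{jk}(\mathsf U')^2,b_j^2\}-e_{jk}^2\big)_+\le2b_j^2\lambda_{jk}+4b_j\eta_j. \tag{7}
$$

Lemma 1 yields $\mathbb E\sum_jc_j\lambda_{jk}\le\bar c\dim V_k/(J_m+1)$. Summed over all heavy pairs, the first term of (7) therefore has expectation at most
$$
\frac{2\bar cR}{m(J_m+1)}\le\frac{\gamma\bar c}2 .
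$$
Each $j$ has fewer than $2m$ heavy frequencies. So the second term sums to at most $8\bar c\sqrt{m/m'}\le\gamma\bar c/2$. This proves (6).

At the first level $m'\ge n_3$, so $y_j=a_j$ and all components are kept. The same argument applies to all pairs $(j,k)$ with $\eta_j=0$, and gives $\mathbb E\,\Psi_{m_0}\le\gamma\bar c$. Summing over at most $1+\log_2m_0$ levels completes the proof. □

### 3.2. Proof of Theorem 1

Round $f$ down to a power of two. Put $T=\lceil C\log N\rceil$ and $\varepsilon_0=\varepsilon/(10^4T)$. Choose $c_0$ so that the hypothesis implies $\chi_\Phi(f,\sigma)\le\varepsilon_0$.

For the current estimate $\mathcal X$, let $L_j$ be the capped error of slice $j$, and let $L=\sum_jL_j$. We can draw $j$ with probability $L_j/L$ by rejection. Read a uniformly random entry $(i,j,t)$, and accept $j$ with probability $\min\{|\mathcal A_{ijt}-\mathcal X_{ijt}|^2/\tau^2,1\}$. One attempt succeeds with probability $L/(N\tau^2)$.

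These draws are expensive. We therefore use them only down to level $f$, and finish with caps that we can measure directly.

> **Algorithm 2.** Start from $\mathcal X=0$, and repeat the following round $T$ times.
>
> **Step 1.** Compute $\mathsf U=\mathrm{Learn}((L_j),f,\varepsilon_0)$, drawing by rejection. If $\lceil(2N/s)\log(1/\delta)\rceil$ consecutive attempts fail, stop and output $\mathcal X$. Otherwise put $\mathsf W=\mathsf U$.
>
> **Step 2** (skipped if $f=1$). Put $c_j=n_1n_3\tau^2$ for all $j$. Repeat (i) and (ii) $\lceil\log_2N\rceil$ times.
>
> (i) Replace $\mathsf W$ by $\mathsf W+\mathrm{Learn}((c_j),1,1/2)$.
>
> (ii) For each $j$, fit $a_j$ in $\mathsf W$ by Lemma 2 with $\alpha=1$. Apply Lemma 4 to this fit to obtain $u_j$. Replace $c_j$ by $\min\{c_j,u_j\}$.
>
> Finally, replace $\mathsf W$ by $\mathsf W+\mathrm{Learn}((c_j),1,\varepsilon_0^2)$.
>
> **Step 3.** For each $j$, fit $a_j$ in $\mathsf W$ by Lemma 2. Use Lemma 5 to choose between this fit and the current slice of $\mathcal X$. Both calls use $\alpha=\varepsilon_0$.
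>
> **Output:** $\mathcal X$.

In the idealized run, Step 1 is not stopped while $L>s\tau^2/2$. Such a stop has probability at most $\delta$ per draw, and we count it among the faults.

**Proposition 2.** *Suppose $L>s\tau^2/2$ at the start of a round. Let $\mathsf W$ be the subspace used in Step 3, and put*
$$
Y=\sum_j\big(\min\{L_j,d_j(\mathsf W)^2\}-e_j^2\big)_+ .
$$
*Then $\mathbb E\,Y\le\varepsilon_0(17L+16\,\mathrm{opt}+8\tau^2)$.*

**Proof.** For $f=1$, this follows from (5) and Proposition 1. Let $f>1$, and condition on $\mathsf U$. Define $\psi_j=\psi_{j,f}(\mathsf U)$, the open indices and their sets $F_j$ of heavy frequencies using the caps $L_j$ at level $f$. A closed index contributes at most $\psi_j$ to $Y$.

Let $j$ be open, and consider any stage $\mathsf W\supseteq\mathsf U$ of Step 2. Let $h_j$ be the part of $P_{\mathsf W^\perp}a_j$ with frequencies in $F_j$. Its norm does not increase as $\mathsf W$ grows. Moreover $|F_j|<f$, and
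$$
d_j(\mathsf W)^2\le\|h_j\|^2+L_j,\qquad d_j(\mathsf W)^2-e_j^2\le\psi_j+\|h_j\|^2. \tag{8}
$$
Call $j$ *active* if $\|h_j\|^2\ge16\varepsilon_0L_j$ just before the final call in Step 2. By (8), an open index that is not active contributes at most $\psi_j+16\varepsilon_0L_j$ to $Y$.

We claim that an active index keeps a large cap. Consider any execution of (ii), with fit $x$, residual $z=a_j-x$ and set $S$ as in Lemma 4. At this time too, $\|h_j\|^2\ge16\varepsilon_0L_j$. Since $h_j\perp\mathsf W$, we have $\langle h_j,z\rangle=\|h_j\|^2$. The set $S$ meets every tube in at most $\sigma$ entries, so $\|(h_j)_S\|^2\le\varepsilon_0\|h_j\|^2$. Splitting the inner product over $S$ and $S^c$ gives
$$
\|h_j\|\le\sqrt{\varepsilon_0}\,\|z\|+\|z_{S^c}\| .
$$
Using $\|z\|^2\le2d_j(\mathsf W)^2$ and (8), we obtain
$$
\|h_j\|^2\le4\varepsilon_0\|h_j\|^2+4\varepsilon_0L_j+2\|z_{S^c}\|^2\le\tfrac12\|h_j\|^2+2\|z_{S^c}\|^2 .
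$$
Thus $\|z_{S^c}\|^2\ge4\varepsilon_0L_j$, and so $u_j\ge\varepsilon_0L_j/8$. The initial cap is at least $L_j$. Hence the final caps satisfy
$$
8c_j/\varepsilon_0\ge L_j\qquad\text{for every active }j. \tag{9}
$$

On the other hand, $u_j\le d_j(\mathsf W)^2$ for every $j$. By (5) and Proposition 1, one execution of (i) and (ii) turns $\bar c$ into a quantity of expectation at most $\mathrm{opt}+\bar c/2$. Initially $\bar c=N\tau^2$, so the final caps satisfy $\mathbb E\,\bar c\le2\,\mathrm{opt}+\tau^2$.

Rescaling the caps does not change Algorithm 1. We may therefore analyze the final call with the caps $8c_j/\varepsilon_0$. By (9), (5) and Proposition 1, the active indices contribute at most
$$
\varepsilon_0^2\cdot\frac8{\varepsilon_0}(2\,\mathrm{opt}+\tau^2)
$$
to $\mathbb E\,Y$. Adding the three contributions, and using $\mathbb E\sum_j\psi_j\le\varepsilon_0L$, proves the proposition. □

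We now finish the proof of Theorem 1. Let $L'$ be the capped error after a round. Lemmas 2 and 5 give
$$
L'\le(1+\varepsilon_0)L,\qquad L'\le(1+\varepsilon_0)^2(\mathrm{opt}+Y). \tag{10}
$$
Put $L_*=\max\{(1+\varepsilon/3)\,\mathrm{opt},\ s\tau^2/2\}$. If $L>L_*$, Proposition 2 gives $\mathbb E\,Y\le49\varepsilon_0L$. Then $Y\le100\varepsilon_0L$ with conditional probability at least $1/2$, and in that case we call the round successful. By (10), a successful round has $L'\le L/2$ if $L\ge4\,\mathrm{opt}$, and $L'\le L_*$ otherwise.

Initially $L\le N\tau^2$. All increases together multiply $L$ by at most $(1+\varepsilon_0)^T\le1+\varepsilon/3$. Hence $\lceil\log_2(4N)\rceil$ successful rounds bring $L$ down to $L_*$. For $C$ large, this happens within $T$ rounds with probability at least $1-N^{-11}$. The final error is then at most $(1+\varepsilon/3)L_*$, which gives (2). An early stop also gives (2).

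All subspaces have dimension $\widetilde O(R)$, and the slices of $\mathcal X$ lie in their sum. This bounds the total rank. The rejection draws cost $\widetilde O(RN/(fs)+R)$ entries, the norm tests cost $\widetilde O(N/\sigma)$, and all other calls cost $\widetilde O(nR)$. □

### 3.3. Proof of Corollary 1 and of the upper bounds in Theorem 2

*Corollary 1(a).* If $s<r$, read the whole tensor. If $s>rn_3^2$, use $f=1$ and $\sigma=\infty$. Otherwise put
$$
f=\big\lceil n_3\sqrt{r/s}\,\big\rceil,\qquad\sigma=\Big\lfloor\frac{c_0\varepsilon n_3}{\kappa f\log N}\Big\rfloor .
$$
If $\sigma\ge1$, Theorem 1 applies by (1), and both $N/\sigma$ and $RN/(fs)$ are $\widetilde O(N\sqrt{r/s})$. If $\sigma=0$, then $N$ itself is $\widetilde O(N\sqrt{r/s})$, and we read the whole tensor. Taking $\varepsilon=1$ gives the general upper bound in Theorem 2.

*Corollary 1(b).* Consider the thresholds $\tau_i=2^i\eta/\sqrt s$ for $0\le i\le\lceil\log_2(2B/\eta)\rceil$. To try a threshold $\tau$, run (a) with $s/16$ in place of $s$. Then test the output on $\widetilde O(N/s)$ uniform entries. By Bernstein's inequality, the test can be made to accept when $L_\tau\le s\tau^2/2$ and to reject when $L_\tau>s\tau^2$.

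Every threshold with $\tau^2\ge4\,\mathrm{opt}/s$ is accepted, including the largest. Binary search therefore finds an accepted $\tau_i$ such that either $i=0$ or $\tau_{i-1}$ was rejected. In both cases $s\tau_i^2/16\le\max\{\mathrm{opt},\eta^2\}$. Acceptance shows that at most $s$ entries have error $\tau_i$ or more, and (2) bounds the error on the rest.

There are $q=O(\log\log(16B/\eta))$ trials. Increasing $T$ and $\log(1/\delta)$ by $O(\log 2q)$, and decreasing $\sigma$ in proportion to $\varepsilon_0$, permits a union bound over them.

*Theorem 2(b).* For fixed real unit vectors $x,y$, a Haar matrix satisfies $\mathbb P(|x^\top\Phi y|>t)\le2e^{-n_3t^2/2}$. Take a union bound over the supports $F,S$ and over $1/4$-nets of sizes $9^{|F|}$ and $9^{|S|}$. With probability at least $1-n_3^{-10}$,
$$
\|\Phi_{F,S}\|^2\le C(|F|+|S|)\log(2n_3)/n_3\qquad\text{for all }F,S .
$$
In particular $\kappa=O(\log2n_3)$. Apply Theorem 1 with $f=\sigma=\lfloor cn_3/\log^2N\rfloor$. This costs $\widetilde O(rnn_3+N/n_3+rN/s)$ entries. If the floor is zero, then $n_3=\widetilde O(1)$ and the choice $(f,\sigma)=(1,\infty)$ gives the same bound. The latter choice always gives $\widetilde O(rnn_3+rn_3N/s)$. The smaller of the two bounds is $\widetilde O(Q_-)$. □

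## 4. Lower bounds

Our hard tensors consist of small pieces, called *needles*, hidden in disjoint sets of positions, called *cells*.

**Lemma 6.** *Place $H$ labelled needles in distinct cells, chosen uniformly among $Q$ cells, and let the tensor vanish elsewhere. Let the values of each needle be determined by its label, its cell and its own independent random parameter. Suppose that, given its label and cell, a needle has $w$ marked entries, each of which differs from any prescribed number by at least $\tau$ with probability at least $2/3$.*

*If an algorithm reads from at most $Q/100$ cells, then with probability greater than $1/2$ it errs by at least $\tau$ on at least $Hw/4$ entries.*

**Proof.** We may assume that exactly $\lfloor Q/100\rfloor$ cells are opened and fully revealed. Given the past, the undiscovered needles are placed uniformly in the unopened cells. Hence the expected number of discovered needles is at most $H/100$. The parameters of the others are independent of the output. So the expected fraction of marked entries missed is at least $0.99\cdot\frac23=0.66$. This fraction is at most $1$, so it is at least $1/4$ with probability at least $0.41/0.75>1/2$. □

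### 4.1. Proof of the lower bounds in Theorem 2

If $Hw\ge8s$ and $\|\mathcal A-\mathcal A_r\|_F^2\le Hw\tau^2/25$, the conclusion of Lemma 6 violates (3). It remains a violation of the factor-$2$ error bound after any $s$ entries are discarded. By averaging, the algorithm then fails with probability greater than $1/2$ on some fixed tensor.

**The term $rnn_3$.** By symmetry, assume $n_1=n$. Fix $r$ disjoint groups $G_1,\dots,G_r$ of $\lfloor n_2/r\rfloor$ column indices. Use the $rnn_3$ cells $\{i\}\times G_l\times\{t\}$, and fill every cell with an independent constant, uniform on $[0,100\tau]$. There are at most $r$ distinct nonzero lateral slices, so the tubal-rank is at most $r$. Since $Hw\ge N/2\ge8s$, at least $rnn_3/100$ entries are needed.

**Boxes.** In the remaining constructions the cells are boxes. For each integer $1\le v_0\le N$ there is a box of volume $v\in[v_0,2v_0]$ with $Q\ge N/(2v)$ disjoint translates. Take the first of the following shapes that fits:
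$$
1\times1\times v_0,\qquad\lceil v_0/n_3\rceil\times1\times n_3,\qquad n_1\times\lceil v_0/(n_1n_3)\rceil\times n_3 .
$$
Our needles have $w\ge v/\kappa$, and we use $H=\lceil8s/w\rceil$ of them. Then $H\le Q$, because either $H=1$ or $Hv\le16\kappa s\le N/2$. Provided that the rank allows $H$ needles, Lemma 6 gives
$$
Q_\Phi(r,s)\ge N/(400v_0). \tag{11}
$$

**Every transform.** First, let each needle be a constant on its box, uniform on $[0,100\tau]$. Such a needle has tubal-rank one, so $r$ needles are allowed. We can take $w=v$ and $v_0=\lceil8s/r\rceil$. Then (11) gives $cNr/s$.

Second, use boxes of whole tubes. Let every tube of a needle equal $g\,\overline{\Phi(k,:)}$, where $g$ is uniform on a sufficiently long interval. This needle has rank one at frequency $k$ and vanishes at all other frequencies, so $rn_3$ needles are allowed. Each row of $\Phi$ has at least $n_3/\kappa$ nonzero entries, and we mark $\lceil n_3/\kappa\rceil$ of them in each tube. We can take $v_0=\max\{n_3,\lceil8\kappa s/(rn_3)\rceil\}$. Then (11) gives $c\kappa^{-1}N\min\{1/n_3,rn_3/s\}$.

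The three bounds obtained so far imply $Q_\Phi\ge c\kappa^{-1}Q_-$.

**The DFT.** Let $\sigma=\min\{v_0,n_3\}$ be the length of a box in the third direction. On its box, a needle takes the values
$$
4\tau\cos(2\pi kt/n_3+\vartheta), \tag{12}
$$
where $\vartheta$ is uniform on $[0,2\pi]$ and $k$ depends on the label. The cosine of a uniform angle lies in a given interval of length $1/2$ with probability at most $1/3$. So all $w=v$ entries can be marked.

Consider a complex exponential of frequency $k$, restricted to an interval. At cyclic distance $l\ge1$ from $k$, its unitary DFT has squared modulus at most $n_3/(4l^2)$. Put $b=\lceil200n_3/\sigma\rceil$, and delete from (12) all frequencies farther than $b$ from $\{k,-k\}$. The squared error per tube is at most
$$
16\tau^2\cdot\frac{n_3}{2b}\le\frac{\sigma\tau^2}{25}.
$$
What remains of the needle has rank at most one at each frequency of its band, and vanishes elsewhere.

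There are at least $\max\{1,\lfloor(n_3-1)/(4b+2)\rfloor\}\ge c_1\sigma$ disjoint bands of this form, for an absolute constant $c_1>0$. Assigning at most $r$ needles to each band allows at least $c_1r\sigma$ needles, with $\|\mathcal A-\mathcal A_r\|_F^2\le Hv\tau^2/25$. The requirement $c_1r\sigma v\ge8s$ is met by
$$
v_0=\Big\lceil\max\Big\{\sqrt{\frac{8s}{c_1r}},\ \frac{8s}{c_1rn_3}\Big\}\Big\rceil .
$$
Now (11) gives $cN\min\{\sqrt{r/s},\,rn_3/s\}$. Together with the term $rnn_3$, this proves Theorem 2(a). □

### 4.2. Proof of Theorem 3

*(a)* Take $v_0=\lfloor n^2/(400Kr)\rfloor\ge n$. The boxes consist of whole tubes, and there are $Q\ge100Krn$ of them. A needle (12) now has only the frequencies $\pm k$. So $H=\lceil rn/2\rceil$ needles fit in tubal-rank $r$. Each tube meets at most one cell, and Lemma 6 gives $Hv/4\ge cn^3/K$ errors.

*(b)* We hide a second tensor behind a mask that can explain every first-phase observation. Fix a set $J$ of $k_1=\lfloor n/(4K)\rfloor$ column indices. Define the mask by
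$$
\mathcal Z(i,j,:)=\sum_{l=1}^r\mathcal G(i,l,:)\circledast\mathcal V(j,l,:)\qquad(j\in J),
$$
where $\circledast$ is circular convolution, and let it vanish for $j\notin J$. The entries of $\mathcal G$ are independent $\mathcal N(0,\zeta^2)$ variables. The tubal-rank of $\mathcal Z$ is at most $r$.

For almost every real $\mathcal V$, any set of at most $rn$ positions $(j,t)$ with $j\in J$ gives linearly independent functionals of $\mathcal G(i,:,:)$. Indeed, for a fixed set of positions this is the nonvanishing of a polynomial in $\mathcal V$, so one complex example suffices.

To construct it, let $T_j$ be the set of times in column $j$. In the Fourier basis, the functional at $(j,t)$ is proportional to $(e^{2\pi\mathrm itk/n}\,\widehat{\mathcal V}(j,l,k))_{l,k}$. Order the $rn$ pairs $(l,k)$ lexicographically, and give the columns disjoint runs of $|T_j|$ consecutive pairs. Let $\widehat{\mathcal V}(j,\cdot,\cdot)$ be the indicator of the run of $j$. The frequencies in a run are distinct and cyclically consecutive. So the resulting matrix is block diagonal, with invertible row-scaled Vandermonde blocks. Fix a real $\mathcal V$ that works for all sets of positions.

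Next choose, uniformly at random, $r$ disjoint groups $G_l\subset J$ of size $k_2=\lfloor k_1/(200Kr)\rfloor\ge1$. Let $\mathcal Y$ equal an independent constant, uniform on $[0,100\tau]$, on each of the $rn^2$ cells $\{i\}\times G_l\times\{t\}$. Let it vanish elsewhere. Then $\mathcal A=\mathcal Z+\mathcal Y$ has tubal-rank at most $2r$.

In the first phase, each horizontal slice has on average at most $rn/4$ observations with $j\in J$. By the Chernoff bound, all of them have at most $rn$ with probability at least $0.99$. On this event, the observed values of $\mathcal Z$ in the columns $J$ form a nondegenerate Gaussian vector of scale $\zeta$. Since $\mathcal Y$ is bounded, we can take $\zeta$ so large that the following holds for every $\mathcal Y$. The law of the full sampling set is within total variation $0.02$ of its law on the input $\mathcal Z$.

On the input $\mathcal Z$, the sampling set is independent of the groups. It therefore meets an expected fraction of at most $2Krk_2/k_1\le0.01$ of the cells. On the input $\mathcal A$, this fraction is thus at most $0.03$.

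Condition on $\mathcal Z$, the groups and the randomness of the algorithm. The values of the unread cells remain independent and uniform given all observations. Each of their entries is missed by at least $\tau$ with probability at least $0.98$. So the expected missed fraction of the $rn^2k_2$ entries in the cells exceeds $0.95$, and at least half of them are missed with probability at least $0.9$. Since $rn^2k_2\ge cn^3/K^2$, averaging over $\mathcal A$ completes the proof. □

## 5. Concluding remarks

The budget $\widetilde O(rn^2)$ of leverage score sampling remains sufficient when the scores are unknown and the tensor is arbitrary, provided that about $n^2/r$ of the $n^3$ entries are given up. This loss is unavoidable, and its size is determined by how well a tube can be concentrated in time and in frequency at once.

Our results have three limitations. The output has total rank $\widetilde O(rn_3)$ rather than tubal-rank exactly $r$. The powers of $\log N$ and $1/\varepsilon$ have not been optimized, and we report no experiments. Finally, Theorem 3(b) concerns a uniform first phase, so the number of phases needed with a structured first phase is not determined here.

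## Appendix A. Probabilistic tools

**Noncommutative Bernstein inequality** [25]. Let $X_l$ be independent, mean-zero $d_1\times d_2$ matrices with $\|X_l\|\le B$. Put $v=\max\{\|\sum_l\mathbb EX_lX_l^*\|,\|\sum_l\mathbb EX_l^*X_l\|\}$. Then
$$
\mathbb P\Big(\Big\|\sum_lX_l\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(\frac{-t^2/2}{v+Bt/3}\Big).
$$

**Median trick** [26]. Suppose an estimate lies within distance $\eta$ of its target with probability at least $3/4$. Among $O(\log(1/\delta))$ independent copies, more than half do so, except with probability $\delta$. Select the copy that is the centre of the smallest ball containing more than half of the copies. This ball has radius at most $2\eta$ and contains an accurate copy. The selected copy is therefore within $3\eta$ of the target. The value of $\eta$ need not be known.

## Appendix B. Proof of technical lemmas

### B.1. Proof of Lemma 1

Fix the vectors. Let $D_l$ be the distance from $\xi_l$ to the span of the others, and let $E_l=\operatorname{dist}(\xi_l,V)$. Put $I=\{l:D_l>E_l\}$. The vectors $\xi_l$ with $l\in I$ are linearly independent. Let $W$ be their span, and let $(w_l)_{l\in I}$ be the dual basis in $W$. Then $P_W=\sum_{l\in I}\xi_lw_l^*$ and $\|w_l\|\le1/D_l$. Hence
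$$
|I|-\dim V\le\operatorname{tr}(P_{V^\perp}P_W)=\sum_{l\in I}w_l^*P_{V^\perp}\xi_l\le\sum_{l\in I}\frac{E_l}{D_l}.
$$
This says that $\sum_{l=0}^J(1-E_l/D_l)_+\le\dim V$. All $J+1$ terms have the same expectation. □

### B.2. Proof of Lemma 2

This is leverage score regression [19]. Assume $D=\dim\mathsf U>0$, and put $P=P_{\mathsf U}$ and $\rho=a-Pa$. Draw $q$ independent positions with probabilities $\ell_\omega/D$, and let $\mathcal R=\frac1q\sum\frac D{\ell_\omega}\mathbf 1_\omega\mathbf 1_\omega^*$, summed over the draws. For $q\ge CD\log(2D)$, Bernstein's inequality gives $\|P\mathcal RP-P\|\le1/2$ with probability at least $7/8$.

The weighted least squares solution $x\in\mathsf U$ satisfies $P\mathcal RP(x-Pa)=P\mathcal R\rho$. The right side has mean zero, and $\mathbb E\|P\mathcal R\rho\|^2\le D\|\rho\|^2/q$. So $\|x-Pa\|^2\le32D\|\rho\|^2/q$ with probability at least $3/4$. Take also $q\ge288D/\alpha$, and apply the median trick. Then $\|a-x\|^2=\|\rho\|^2+\|x-Pa\|^2\le(1+\alpha)\|\rho\|^2$. □

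### B.3. Proof of Lemma 3

If $m\ge n_3$, read the whole slice. Otherwise let $F$ index the $m$ largest components of $\rho$. We first obtain a rough estimate, whose error does not depend on the size of these components, and then refine it.

**Rough estimate.** Let $\mathsf T$ be the t-subspace with $T_k=\mathbb C^{n_1}$ for $k\in F$ and $T_k=U_k$ otherwise. Although $F$ is unknown,
$$
\ell_\omega(\mathsf T)\le w_\omega:=\ell_\omega(\mathsf U)+\kappa m/n_3,\qquad\sum_\omega w_\omega=\dim\mathsf U+\kappa n_1m .
$$
Put $\Lambda=C\log(N/\delta)$, $p_\omega=\min\{1,\Lambda w_\omega\}$ and $b=\lceil\log_2(8n_3)\rceil$. Draw independent Bernoulli samples $\Omega_1,\dots,\Omega_b$ with these probabilities. Their total size is within the stated budget except with probability $\delta/4$, in which case we abort. Let $\mathcal R_l$ multiply the entry $\omega$ by $1/p_\omega$ if $\omega\in\Omega_l$, and by zero otherwise.

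Bernstein's inequality gives, for every fixed $v\in\mathsf T$ and with failure probability at most $\delta/(4b)$,
$$
\|P_{\mathsf T}\mathcal R_lP_{\mathsf T}-P_{\mathsf T}\|\le\frac12,\qquad\max_k\|(\mathcal R_lv-v)^{(k)}\|\le\frac{\|v\|}{4\sqrt m}. \tag{13}
$$
Only positions with $p_\omega<1$ contribute. In the first sum, the summand norms and the variance are at most $1/\Lambda$. In the second, use $|v_\omega|^2\le w_\omega\|v\|^2$ and $|\Phi_{kt}|^2\le w_\omega/m$. These bound the summands by $\|v\|/(\Lambda\sqrt m)$ and the variance by $\|v\|^2/(\Lambda m)$.

Let $x_0$ solve
$$
\min_x\ \nu(x):=\sum_k\|(P_{\mathsf U^\perp}x)^{(k)}\|\qquad\text{s.t. }x=a\text{ on }\Omega_1\cup\dots\cup\Omega_b .
$$
Up to normalization, $\nu(x)$ is the tubal nuclear norm of the projected slice. Put $h=x_0-a$ and $\beta=\sum_k\|(P_{\mathsf T^\perp}h)^{(k)}\|$. Since $h$ vanishes on $\Omega_1$ and $p_\omega\ge1/n_3$,
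$$
\tfrac12\|P_{\mathsf T}h\|^2\le\|\mathcal R_1^{1/2}P_{\mathsf T}h\|^2=\|\mathcal R_1^{1/2}P_{\mathsf T^\perp}h\|^2\le n_3\beta^2. \tag{14}
$$

Define $g\in\mathsf T\cap\mathsf U^\perp$ by $g^{(k)}=\rho^{(k)}/\|\rho^{(k)}\|$ when $k\in F$ and $\rho^{(k)}\ne0$, and by $g^{(k)}=0$ otherwise. Following the golfing scheme, put
$$
v_0=g,\qquad v_l=v_{l-1}-P_{\mathsf T}\mathcal R_lv_{l-1},\qquad z=\sum_{l=1}^b\mathcal R_lv_{l-1}.
$$
Each $v_{l-1}$ is independent of $\Omega_l$, so (13) applies to it. We obtain $\|v_l\|\le2^{-l}\sqrt m$ and $P_{\mathsf T}z=g-v_b$. Also $P_{\mathsf T^\perp}z=\sum_lP_{\mathsf T^\perp}(\mathcal R_lv_{l-1}-v_{l-1})$, so each of its components has norm at most $1/2$. Since $\langle z,h\rangle=0$, (14) gives
$$
|\langle g,h\rangle|\le\|v_b\|\sqrt{2n_3}\,\beta+\beta/2\le3\beta/4 .
$$
By optimality of $x_0$,
$$
0\ge\nu(a+h)-\nu(a)\ge\beta-|\langle g,h\rangle|-2\sum_{k\notin F}\|\rho^{(k)}\|\ge\beta/4-2\sqrt{n_3}\,t_m .
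$$
Together with (14), this yields $\|a-x_0\|\le20n_3t_m$.

**Refinement.** Let $x$ be the current estimate, and put $\Delta=\|a-x\|$. Draw $q=\lceil C\kappa m\rceil$ uniform times $t$, and read $a(:,t)$ at each. The average of $n_3\Phi_{kt}(a-x)(:,t)$ estimates $(a-x)^{(k)}$ with mean square error at most $\kappa\Delta^2/q$. Apply the median trick for each $k$, add $x^{(k)}$, and project onto $U_k^\perp$. This gives $y\in\mathsf U^\perp$ with
$$
\max_k\|y^{(k)}-\rho^{(k)}\|\le\eta:=\frac{\Delta}{10\sqrt m}. \tag{15}
$$

Let $y'$ keep the $m$ largest components of $y$, indexed by $G$. Match the elements $k\in F\setminus G$ with the elements $k'\in G\setminus F$. Each matched pair satisfies $\|\rho^{(k)}\|\le\|\rho^{(k')}\|+2\eta$. It follows that $\|\rho-y'\|\le t_m+3\sqrt m\,\eta$. Fit $a-y'$ in $\mathsf U$ by Lemma 2 with $\alpha=1$, and add $y'$. The new estimate $x'$ satisfies
$$
\|a-x'\|\le\sqrt2\,(t_m+0.3\Delta)\le2t_m+\Delta/2 .
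$$
After $O(\log2n_3)$ repetitions with fresh samples, starting from $x_0$, we have $\Delta\le5t_m$. One more application of (15) gives the required $y$. Each repetition reads $\widetilde O(\dim\mathsf U+n_1m)$ entries, and the failure probabilities can be made to sum to at most $\delta$. □

### B.4. Proof of Lemma 4

Let $\widehat w$ be the average of $n_1n_3|z_\omega|^2$ over $q=\lceil32n_1n_3/\sigma\rceil$ independent uniform positions. By Markov's inequality, $\widehat w\le8\|z\|^2$ with probability at least $7/8$.

Let $\theta$ be the $\sigma$-th largest value of $|z_\omega|^2$, and put $M=\sum_\omega\min\{|z_\omega|^2,\theta\}$. Then $M\ge\sigma\theta$ and $M\ge\|z_{S^c}\|^2$. The average of the truncated values is at most $\widehat w$, has mean $M$, and has variance at most $n_1n_3\theta M/q\le M^2/32$. By Chebyshev's inequality, $\widehat w\ge M/2$ with probability at least $7/8$. Take $u$ to be the median of $O(\log(1/\delta))$ copies of $\widehat w/16$. □

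### B.5. Proof of Lemma 5

Let $x\ne x'$ be the estimates, with capped errors $L$ and $L'$. The function $\varphi(z)=\min\{|z|,\tau\}$ is subadditive. Put
$$
g_\omega=\varphi(x_\omega-x'_\omega),\qquad b_\omega=\varphi(a_\omega-x_\omega)+\varphi(a_\omega-x'_\omega),\qquad\Delta_\omega=\varphi(a_\omega-x_\omega)^2-\varphi(a_\omega-x'_\omega)^2 .
$$
Then $|\Delta_\omega|\le g_\omega b_\omega$ and $G:=\sum_\omega g_\omega^2\le\sum_\omega b_\omega^2\le2(L+L')$.

The numbers $g_\omega$ are known. Draw $\omega$ with probability $g_\omega^2/G$, and read $a_\omega$. The variable $G\Delta_\omega/g_\omega^2$ has mean $L-L'$ and second moment at most $G\sum_\omega b_\omega^2\le4(L+L')^2$. A median of means therefore estimates $L-L'$ to within $\alpha(L+L')/3$ from $O(\alpha^{-2}\log(1/\delta))$ entries.

Select according to the sign of this estimate. If the worse candidate is selected, then $|L-L'|\le\alpha(L+L')/3$. This implies $\max\{L,L'\}\le(1+\alpha)\min\{L,L'\}$. □

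## References

[1] M.E. Kilmer, C.D. Martin, Factorization strategies for third-order tensors, Linear Algebra Appl. 435 (2011) 641–658.

[2] Z. Zhang, S. Aeron, Exact tensor completion using t-SVD, IEEE Trans. Signal Process. 65 (2017) 1511–1526.

[3] Y. Chen, S. Bhojanapalli, S. Sanghavi, R. Ward, Completing any low-rank matrix, provably, J. Mach. Learn. Res. 16 (2015) 2999–3034.

[4] X. Chen, T.-X. Jiang, Y. Hu, J. Yu, M.K. Ng, Adaptive sampling with tensor leverage scores for exact low-rank third-order tensor completion, Appl. Math. Model. 138 (2025) 115744.

[5] E. Hariri, Optimal sampling and nonconvex recovery for matrix completion, arXiv:2612.47139.

[6] A. Eftekhari, M.B. Wakin, R.A. Ward, MC²: a two-phase algorithm for leveraged matrix completion, arXiv:1609.01795.

[7] A. Krishnamurthy, A. Singh, On the power of adaptivity in matrix completion and approximation, arXiv:1407.3619.

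[8] Y. Wang, A. Singh, Provably correct algorithms for matrix column subset selection with selectively sampled data, arXiv:1505.04343.

[9] C. Musco, D.P. Woodruff, Sublinear time low-rank approximation of positive semidefinite matrices, arXiv:1704.03371.

[10] A. Bakshi, N. Chepurko, D.P. Woodruff, Robust and sample optimal algorithms for PSD low-rank approximation, arXiv:1912.04177.

[11] J.A. Kelner, J. Li, A. Liu, A. Sidford, K. Tian, Matrix completion in almost-verification time, arXiv:2308.03661.

[12] X.-Y. Liu, S. Aeron, V. Aggarwal, X. Wang, M.-Y. Wu, Adaptive sampling of RF fingerprints for fine-grained indoor localization, IEEE Trans. Mob. Comput. 15 (10) 2411–2423.

[13] A. Akdodshoev, V. Leplat, S. Ahmadi-Asl, Adaptive randomized pivoting for tensor cross approximation in the t-product framework, arXiv:2606.26688.

[14] A. Frieze, R. Kannan, S. Vempala, Fast Monte-Carlo algorithms for finding low-rank approximations, J. ACM 51 (2004) 1025–1041.

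[15] A. Deshpande, L. Rademacher, S. Vempala, G. Wang, Matrix approximation and projective clustering via volume sampling, Theory Comput. 2 (2006) 225–247.

[16] A. Bhaskara, S. Vadgama, H. Xu, Greedy sampling for approximate clustering in the presence of outliers, in: NeurIPS, 2019.

[17] F. Chierichetti, S. Gollapudi, R. Kumar, S. Lattanzi, R. Panigrahy, D.P. Woodruff, Algorithms for $\ell_p$ low-rank approximation, in: ICML, 2017.

[18] A. Bhaskara, S. Kumar, Low rank approximation in the presence of outliers, arXiv:1804.10696.

[19] P. Drineas, M.W. Mahoney, S. Muthukrishnan, Sampling algorithms for $\ell_2$ regression and applications, in: SODA, 2006.

[20] D. Gross, Recovering low-rank matrices from few coefficients in any basis, IEEE Trans. Inf. Theory 57 (2011) 1548–1566.

[21] E.J. Candès, Y. Plan, A probabilistic and RIPless theory of compressed sensing, IEEE Trans. Inf. Theory 57 (2011) 7235–7254.

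[22] P. Indyk, M. Kapralov, Sample-optimal Fourier sampling in any constant dimension, in: FOCS, 2014.

[23] D.L. Donoho, P.B. Stark, Uncertainty principles and signal recovery, SIAM J. Appl. Math. 49 (1989) 906–931.

[24] M.E. Kilmer, L. Horesh, H. Avron, E. Newman, Tensor-tensor algebra for optimal representation and compression of multiway data, Proc. Natl. Acad. Sci. 118 (2021).

[25] J.A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012) 389–434.

[26] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
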